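# Average-case hardness of sample average approximations of convex mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sampling can turn a convex mixed-integer recourse model into an intractable one. Our model is a newsvendor problem with $n$ products and independent demands. Shortages are shipped in an integer number of trucks, together with a base load whose fractional part is uniform. The recourse function is convex and separable. For polynomial sample sizes $S\gg n\ln n$, one loose cut of a generalized α-approximation gives the optimal value of the sample average approximation up to $o(1)$, with high probability. Exact methods cannot match this if learning with errors (LWE) is hard and the total variations of the demand densities are polynomially small: on a typical sample, no polynomial-time algorithm that always returns a valid lower bound closes a constant fraction of the integrality gap. Under LWE we also rule out efficient distribution-free confidence bounds that close this gap and, for $S\ge n^4$ and total variations $o(1/(nS))$, heuristics that solve the sampled problem to accuracy $1/S$. Without complexity assumptions, scenario decomposition needs exponentially many nodes if $S\gg n^2$ and the total variations are $o(1/n)$. Finally, for simple integer recourse with a worst-case first-stage polytope, the sampled problem is NP-hard on typical samples.

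## 1 Introduction

A two-stage mixed-integer recourse (MIR) model with right-hand side $\omega$ is a problem of the form

$$\eta^*:=\min_{x\in X}\{cx+Q(x)\},\qquad Q(x):=\mathbb E_\omega[v(\omega,x)],\tag{1}$$

where $v(\omega,x):=\min\{qy: Wy\ge\omega-Tx,\ y\ge0\}$ and some components of $y$ must be integer. If $\omega$ is continuously distributed, the usual approach is to draw independent scenarios $\omega^1,\dots,\omega^S$ and to apply an exact method to the sample average approximation (SAA)

$$\eta^S:=\min_{x\in X}F^S(x),\qquad F^S(x):=cx+\frac1S\sum_{s=1}^S v(\omega^s,x).\tag{2}$$

Examples are branch-and-cut on the deterministic equivalent and the decomposition methods of Carøe and Schultz [1999], Gade et al. [2014] and Van der Laan and Romeijnders [2024]. All of them maintain a valid lower bound on $\eta^S$.

The alternative is to replace $Q$ by a convex approximation. Van der Laan and Romeijnders [2018] made this practical for general MIR models with their generalized α-approximations and loose Benders cuts. Their experiments contain a puzzle. As the variance of $\omega$ grows, $Q$ gets closer to a convex function, yet (2) gets harder. With $S=1000$, the time limit is exceeded for every standard deviation of at least $0.5$. The same difficulty weakens their estimates of the optimality gap, because the multiple replications procedure of Mak et al. [1999] needs lower bounds on $\eta^S$.

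One might hope that a better exact method could exploit the convexity of the underlying model. We show that, under a standard hardness assumption, this fails already for the following model. There are $n$ products, and $x\in X=\mathbb R^n_+$ is the stock bought in advance. Shortages are shipped, together with a base load $\omega_0\ge0$, in trucks of unit capacity and unit cost:

$$v(\omega,x):=\min\Big\{z:\ y_i\ge\omega_i-x_i\ (i=1,\dots,n),\ \ z-\sum_{i=1}^n y_i\ge\omega_0,\ \ y\in\mathbb R^n_+,\ z\in\mathbb Z_+\Big\}.\tag{3}$$

There is one integer variable, and the recourse matrix is totally unimodular. We have $v=\lceil v_{\rm LP}\rceil$, where $v_{\rm LP}(\omega,x):=\omega_0+\sum_{i=1}^n(\omega_i-x_i)^+$. Let $\eta^S_{\rm LP}$ be the value of (2) with $v_{\rm LP}$ in place of $v$, and let $\delta$ be the largest total variation of a demand density.

Under assumptions (A1)–(A3) below, the true problem is convex and the integrality gap $\eta^S-\eta^S_{\rm LP}$ tends to $1/2$ in probability. A single loose cut recovers this gap up to $o(1)$. Against this background, our contributions are the following.

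- If LWE is hard and $\delta\le n^{-\theta}$ for some fixed $\theta>0$, then every valid lower bound computed in polynomial time is at most $\eta^S_{\rm LP}+o(1)$ on typical samples (Theorem 1). This is a superpolynomial separation between convex approximations and all exact methods for (2).
- If LWE is hard, then polynomial-time confidence bounds on $\eta^*$ that are valid for all distributions on a cube fail in the same way at the uniform distribution (Theorem 2).
- If LWE is hard, $S\ge n^4$ and $nS\delta\to0$, then even heuristics cannot solve (2) to accuracy $o((nS\ln S)^{-1/2})$ (Theorem 3). The convex approximation attains $O((n\ln S/S)^{1/2})$, which is therefore optimal up to a factor of order $n\ln S$.
- If $n\delta\to0$ and $n^2/S\to0$, then scenario decomposition typically needs more than $2^{n/4}$ nodes to close any constant fraction of the gap, however it branches (Theorem 4). No complexity assumption is needed.
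- For simple integer recourse with a worst-case first-stage polytope, solving the SAA on typical samples is NP-hard, even if the true objective is constant (Theorem 5).

The gap of half a truck is small relative to total costs. It is, however, the entire cost of integrality, and so it is all that separates an exact method from linear programming.

Section 2 reviews related work and states the LWE assumption. Section 3 presents the results, Section 4 proves them, and Section 5 concludes.

We consider a sequence of models (3) with $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. Except in Theorems 2 and 5, which specify their own data, we assume the following.

(A1) There is a constant $\kappa>0$ such that $\kappa\le c_i\le1-\kappa$ for all $i$.

(A2) The variables $\omega_0,\dots,\omega_n$ are independent and non-negative, with means at most $2^n$. For $i\ge1$, $\omega_i$ has a density $f_i$ with total variation $|\Delta|f_i\le\delta$. Moreover, $\omega_0=K+U$, where $K$ is integer-valued and $U$ is uniform on $[0,1)$ and independent of $K$.

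(A3) The sample size $S$ is bounded by a polynomial in $n$, and $S/(n\ln n)\to\infty$.

## 2 Literature review on convex approximations and average-case complexity

### 2.1 Convex approximations

Van der Vlerk [1995, 2004] introduced α-approximations for simple and totally unimodular integer recourse. Klein Haneveld et al. [2006] characterize the distributions for which simple integer recourse is convex. The convexity of our model comes from the same mechanism, namely a uniform summand that averages out the rounding. Romeijnders et al. [2016] prove total variation error bounds for general MIR models; see Kryeziu [2026] for recent work on such bounds.

For a dual feasible basis $k$ with dual solution $\lambda^k$, the Gomory relaxation with right-hand side $t$ has value $\lambda^kt+\psi^k(t)$, where $\psi^k$ is periodic. Van der Laan and Romeijnders [2018] freeze the periodic term at a shift parameter $\alpha$. Their *loose cut* at $\bar x$ is

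$$x\mapsto\frac1S\sum_{s=1}^S\Big(\lambda^{k_s}(\omega^s-Tx)+\psi^{k_s}(\omega^s-\alpha)\Big),\tag{4}$$

where $k_s$ is an optimal LP basis for scenario $s$ at $\bar x$. The cut is valid for their approximation, but not necessarily for (2).

### 2.2 Complexity of sampled models

Continuous distributions make stochastic programs #P-hard to solve to high accuracy [Dyer and Stougie, 2006, Hanasusanto et al., 2016], and sampling is the standard remedy [Kleywegt et al., 2002]. We study the opposite situation, in which sampling creates the difficulty. Barak et al. [2011] note a related effect: strong relaxations of constraint satisfaction problems can lose their power under subsampling.

The closest average-case result that we know in stochastic integer programming is positive. Dey et al. [2026] consider random binary packing models with a fixed number of constraints per scenario, and show that branch-and-price explores quasi-polynomially many nodes with probability close to one. Lower bounds for restricted algorithms on random integer programs go back to Chvátal [1980].

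Lattice problems have been used to prove hardness of learning periodic functions [Song et al., 2021], of random perceptron and partitioning problems [Vafa and Vaikuntanathan, 2025], and of integer programming over polytopes of Chvátal rank one [Del Pia, 2026]. Proving that bounds are hard to certify by planting an undetectable good solution is also an established technique; see Bandeira et al. [2020]. We use it in Theorems 1 and 2. In our setting, however, the reduction cannot choose any matrix of the model, and it must reproduce the prescribed distribution of the right-hand sides.

### 2.3 Learning with errors

Write $\mathbb T:=\mathbb R/\mathbb Z$.

**Definition 1.** Fix an integer $C\ge1$. For a dimension $d$, let $\beta:=d^{-C}$, and let $2^k$ be the least power of two that is at least $d^{C+1}$. An *input* consists of pairs $(h_s,t_s)$, $s=1,\dots,S$, where the row vectors $h_s\in\mathbb Z_{2^k}^d$ are independent and uniform.

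- In the *uniform case*, the $t_s\in\mathbb T$ are uniform and independent of each other and of the $h_s$.
- In the *LWE case*, $t_s=h_su/2^k+e_s \bmod 1$. The secret $u\in\mathbb Z^d_{2^k}$ is uniform, the $e_s$ are $\mathcal N(0,\beta^2)$, and $u$, the $e_s$ and the $h_s$ are independent.

The *advantage* of a test is the absolute difference between its acceptance probabilities in the two cases.

**Assumption (LWE).** For every $C$ and every $S$ bounded by a polynomial in $d$, the advantage of every family of polynomial-size circuits tends to zero as $d\to\infty$. The circuits receive polynomially many digits of each $t_s$.

This is a standard assumption of lattice cryptography. Regev [2009] and, for arbitrary moduli, Peikert et al. [2017] give a polynomial-time quantum reduction to this problem from approximating the length of a shortest vector in an arbitrary $d$-dimensional lattice within a factor $\tilde O(d/\beta)$.

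## 3 Convex approximations versus exact methods

### 3.1 The generalized α-approximation of the model

Let $\psi(t):=\lceil t\rceil-t$, which we also regard as a function on $\mathbb T$. Put $S_i:=\lfloor c_iS\rfloor$ and $p_i:=S_i/S$. We take $n$ so large that $\kappa/2\le p_i\le1-\kappa$.

Let $\hat x_i$ be the $(S_i+1)$-th largest of $\omega_i^1,\dots,\omega_i^S$. Almost surely there are no ties. The left and right derivatives of the sampled LP objective in $x_i$ at $\hat x_i$ are $c_i-p_i-1/S<0$ and $c_i-p_i\ge0$. Hence $\hat x$ attains $\eta^S_{\rm LP}$.

Let $A\in\{0,1\}^{S\times n}$ have rows $a_s$, where $a_{si}=1$ if and only if $\omega^s_i>\hat x_i$. An optimal basis for scenario $s$ at $\hat x$ consists of $z$, the $y_i$ with $a_{si}=1$, and the slacks of the other demand constraints. Its dual solution is $(1,a_s)$, and its Gomory relaxation has value $\lceil t_0+\sum_ia_{si}t_i\rceil$ at right-hand side $t$. Evaluating (4) at $\hat x$ and adding $c\hat x$ therefore gives

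$$\tilde\eta_\alpha:=\eta^S_{\rm LP}+\frac1S\sum_{s=1}^S\psi\Big(\omega^s_0-\alpha_0+\sum_{i=1}^na_{si}(\omega_i^s-\alpha_i)\Big).\tag{5}$$

Both $\hat x$ and $\tilde\eta_\alpha$ take $O(nS\ln S)$ operations. Define $\rho:=\sqrt{n\ln(nS)/S}$, which tends to zero by (A3).

**Proposition 1.** *Assume (A1)–(A3).*

*(i) We have $Q(x)=\mathbb E\omega_0+\frac12+\sum_{i=1}^n\mathbb E(\omega_i-x_i)^+$. Thus (1) is convex and is solved by the $(1-c_i)$-quantiles of the demands.*

*(ii) For any $\alpha$ chosen independently of the sample, w.h.p. each of $\eta^S$, $F^S(\hat x)$ and $\tilde\eta_\alpha$ is within $3\rho$ of $\eta^S_{\rm LP}+\frac12$.*

### 3.2 Hardness of the sampled model

Algorithms may be randomized, and they read the data through binary expansions. A polynomial-time algorithm thus sees polynomially many leading digits of each number. A *bounding algorithm* returns, for every sample, a number $B\le\eta^S$. Any exact method becomes a polynomial-time bounding algorithm if it is applied to data rounded down and is stopped after polynomially many steps.

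**Theorem 1.** *Assume (A1)–(A3) and (LWE), and let $\delta\le n^{-\theta}$ for a constant $\theta>0$. For every polynomial-time bounding algorithm and every $\varepsilon>0$,*

$$\mathbb P\big[B\ge\eta^S_{\rm LP}+\varepsilon\big]\to0.$$

By Proposition 1, every exact method therefore needs superpolynomial time w.h.p., even to reach an absolute tolerance of $0.49$. The estimate $\tilde\eta_\alpha$ escapes the theorem because it may be wrong on rare samples.

It also follows that $F^S(x)-B\ge\frac12-o(1)$ w.h.p. for every candidate $x$. So the multiple replications procedure, run in polynomial time, reports a gap of at least about $1/2$ even for a truly optimal solution. The next result shows that no other efficient distribution-free procedure avoids this. Write $\eta^*(\mu)$ for the value of (1) when $\omega$ has distribution $\mu$.

**Theorem 2.** *Assume (LWE). Let $c_i=1/2$ for all $i$, let $\gamma\in(0,1)$ be fixed, and let $S$ be polynomially bounded. Suppose that a polynomial-time algorithm maps $S$ independent draws from $\mu$ to a number $B$, and that $\mathbb P[B\le\eta^*(\mu)]\ge1-\gamma$ for every distribution $\mu$ on $[0,2n]^{n+1}$. Then, for the uniform distribution $\mu_0$ on this cube and every $\varepsilon>0$,*

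$$\liminf_{n\to\infty}\ \mathbb P_{\mu_0}\big[B\le\eta^*(\mu_0)-\tfrac12+\varepsilon\big]\ge1-\gamma.$$

The obstacle is computational. By Hoeffding's inequality, $\eta^S-O(n^2/\sqrt S)$ is a valid confidence bound for every $\mu$. For $S\ge n^5$, its error under $\mu_0$ tends to zero in probability, by Proposition 1 and the Dvoretzky–Kiefer–Wolfowitz inequality.

We now drop the requirement that the algorithm certifies anything.

**Theorem 3.** *Assume (A1)–(A3) and (LWE). Let $S\ge n^4$, $nS\delta\to0$ and $\tau=o((nS\ln S)^{-1/2})$. For every polynomial-time algorithm, the probability that its output is within $\tau$ of $\eta^S$ tends to zero. The same holds for the probability of finding an $x\in X$ with $F^S(x)\le\eta^S+\tau$.*

For decomposition methods, no complexity assumption is needed.

**Definition 2.** For $D\subset\mathbb R^n_+$, let $v^s_D(x)$ be the infimum of $\sum_l\lambda_lv(\omega^s,x^l)$ over all representations of $x$ as a convex combination $\sum_l\lambda_lx^l$ of points $x^l\in D$. The *decomposition bound* of a cover $D_1,\dots,D_N$ of $\mathbb R^n_+$ is

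$$\min_{j=1,\dots,N}\ \inf_x\Big\{cx+\frac1S\sum_{s=1}^Sv^s_{D_j}(x)\Big\}.$$

The sets $D_j$ are arbitrary and may depend on the sample. By weak duality, this bound is at least the bound of dual decomposition with leaves $D_j$.

It is also at least the bound of any branch-and-cut tree for the deterministic equivalent that discards no feasible solution, provided that each branching constraint and each cut involves only $x$ and the variables of one scenario. Indeed, let $D_j$ contain those $x$ whose optimal completion lies in leaf $j$. The scenario-wise convex combinations in Definition 2 then satisfy every linear constraint of that leaf.

**Theorem 4.** *Assume (A1)–(A3). Let $\ell\le n$ satisfy $\ell\to\infty$, $\ell\delta\to0$ and $\ell^2/S\to0$, and let $\varepsilon>0$. Then w.h.p. every cover of $\mathbb R^n_+$ by at most $2^{\ell/4}$ sets has decomposition bound at most $\eta^S_{\rm LP}+\varepsilon$.*

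The admissible exponent $\ell$ grows as $\delta$ decreases. Thus the variability that improves the error bounds of convex approximations also raises our lower bound on the tree size.

**Example 1.** Let $c_i=1/2$, and let $\omega$ be uniform on $[0,M]^{n+1}$ for an integer $M$, so that $\delta=2/M$. The true problem is solved by $x_i=M/2$. For $S=n^4$, Theorem 1 applies as soon as $M\ge n^{0.01}$. Theorem 4 applies with $\ell=n$ if $M=n^2$, and Theorem 3 applies if $M=n^6$. ◇

### 3.3 Simple integer recourse

If the first-stage constraints may be chosen adversarially, then LWE is not needed. Consider the models

$$\min_{(t,w)\in X}\ \sum_{i=1}^m\Big(w_i+\mathbb E\lceil\omega_i-w_i\rceil^+\Big),\tag{6}$$

where $X$ is a non-empty rational polytope on which $|w_i|\le3/4$, and the $\omega_i$ are independent and uniform on $[1,M+1]$. Each term equals $\mathbb E\omega_i+1/2$, so the objective is constant on $X$.

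**Theorem 5.** *Let $S=S(m)$ and $M=M(m)$ be positive integers computable in time polynomial in $m$, with $S$ polynomially bounded, and let $\varepsilon>0$. Suppose that a polynomial-time algorithm finds, for every model (6), a feasible $(m^2S^3)^{-1}$-optimal solution of its SAA with probability at least $\varepsilon$. Then $\mathrm{NP}=\mathrm{RP}$.*

## 4 Proofs of the main results

In Section 4.1, we show that solving the SAA essentially means minimizing (5) over $\alpha$. This is a decoding problem for the matrix $A$ of optimal bases. In Section 4.2, we embed LWE in that matrix. The remaining sections prove the theorems. We repeatedly use

$$\psi(t-h)\le\psi(t)+h\qquad\text{for }h\ge0.\tag{7}$$

### 4.1 The sampled problem as a minimization over α

Put $L_s:=v_{\rm LP}(\omega^s,\hat x)$ and $b_s:=L_s\bmod1$. Let $V$ consist of $K^1,\dots,K^S$ and, for each product $i$, two lists in scenario order: the demands exceeding $\hat x_i$, and the remaining demands.

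**Lemma 1.** *The objects $A$, $b$ and $V$ are independent. The vector $b$ is uniform on $\mathbb T^S$. The columns of $A$ are independent, and column $i$ is uniform among the 0/1 vectors with $S_i$ ones. Conversely, $V$, any matrix $A$ with these column sums, and any $b\in\mathbb T^S$ determine a sample $\Omega(A,b,V)$ with these components. Its demands depend only on $(A,V)$.*

*Proof.* Any vector with $S_i$ ones can be mapped to any other by a permutation that preserves the order among the ones and among the zeros. Applying this permutation to the demands of product $i$ changes neither $V$ nor the distribution of the sample. This proves the claims about $(A,V)$. Next,

$$b_s=U^s+\sum_ia_{si}(\omega^s_i-\hat x_i)\bmod1,\tag{8}$$

so $b$ is uniform given $(A,V)$. For the converse, place the listed demands as $A$ prescribes, and solve (8) for $U^s\in[0,1)$. □

We call the distribution of $A$ in Lemma 1 its *natural* distribution. Define

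$$Z(A,b):=\min_{\xi\in\mathbb R^n}\sum_{s=1}^S\psi(b_s-a_s\xi).$$

The sum is lower semicontinuous and $\mathbb Z^n$-periodic in $\xi$, so the minimum is attained in $[0,1)^n$. By (5) and (8), the minimum of $\tilde\eta_\alpha$ over all $\alpha$ with $\alpha_0=0$ equals $\eta^S_{\rm LP}+Z(A,b)/S$.

For $\ell\le n$, we identify $\mathbb R^\ell$ with the vectors in $\mathbb R^n$ supported on the first $\ell$ coordinates. We put

$$\nu_s:=\#\{1\le i\le\ell:\ \hat x_i<\omega^s_i<\hat x_i+2\},\qquad\bar\nu:=\frac1S\sum_{s=1}^S\nu_s.$$

**Lemma 2.**

*(i) For $\xi\in[0,2]^\ell$, we have $v(\omega^s,\hat x+\xi)\le L_s-a_s\xi+\psi(b_s-a_s\xi)+2\nu_s$.*

*(ii) $\mathbb E\bar\nu\le\ell\delta$.*

*(iii) $S(\eta^S-\eta^S_{\rm LP})\ge Z(A,b)-n$. With probability at least $1-nS\delta$, we also have $S(\eta^S-\eta^S_{\rm LP})\le Z(A,b)+n$.*

*Proof.* For every $\xi\in\mathbb R^n$,

$$(\omega_i^s-\hat x_i-\xi_i)^+\ge a_{si}(\omega^s_i-\hat x_i-\xi_i).\tag{9}$$

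If $\xi\in[0,2]^\ell$, then equality holds unless $i$ is counted by $\nu_s$, and in that case the two sides differ by at most $2$. Summing and rounding up gives (i).

If $\omega^s_i>\hat x_i$, then $\hat x_i$ is the $S_i$-th largest of the other $S-1$ demands for product $i$. That order statistic is independent of $\omega^s_i$. Hence $i$ is counted by $\nu_s$ with probability at most $2\sup f_i\le\delta$, which gives (ii).

For (iii), the column sums of $A$ give

$$c(\hat x+\xi)+\frac1S\sum_s(L_s-a_s\xi)=\eta^S_{\rm LP}+(c-p)\xi,\qquad0\le c_i-p_i<1/S.\tag{10}$$

Let $s(i)$ be the scenario with $\omega_i^{s(i)}=\hat x_i$. For this scenario, the slack in (9) is $(-\xi_i)^+$. Thus $v(\omega^s,\hat x+\xi)\ge\lceil L_s-a_s\xi\rceil$ for all $s$, and for the at most $n$ scenarios of the form $s(i)$,

$$v(\omega^s,\hat x+\xi)\ge\lceil L_s-a_s\xi\rceil-1+\sum_{i:\,s(i)=s}(-\xi_i)^+.$$

Sum over $s$, and use (10) together with $(c_i-p_i)\xi_i+(-\xi_i)^+/S\ge0$. This gives the lower bound.

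For the upper bound, apply (i) and (10) with $\ell=n$ to a minimizer $\xi\in[0,1)^n$ in the definition of $Z$. By (ii), all $\nu_s$ vanish with probability at least $1-nS\delta$. □

**Lemma 3.** *Let $n,S\ge2$, let $A\in\{0,1\}^{S\times n}$ be fixed, and let $b$ be uniform. Then $Z(A,b)\ge S/2-S\rho-1$ with probability at least $1-(nS)^{-n}$. Moreover, $\mathbb EZ(A,b)\ge S/2-2S\rho$.*

*Proof.* Round a minimizer up to the grid with mesh $1/(nS)$. By (7), the sum increases by at most $1$. Modulo $\mathbb Z^n$ there are $(nS)^n$ grid points, and at each of them the sum consists of $S$ independent uniform variables on $[0,1)$. By Hoeffding's inequality, such a sum is below $S/2-S\rho$ with probability at most $(nS)^{-2n}$. A union bound gives the first claim. The second follows because $Z\ge0$ and $S\rho\ge2$. □

*Proof of Proposition 1.* For fixed $x$, the variable $v_{\rm LP}(\omega,x)$ is uniform modulo one. Hence $\mathbb E\psi(v_{\rm LP}(\omega,x))=1/2$, which gives (i).

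Given the demands and $\alpha$, both $F^S(\hat x)-\eta^S_{\rm LP}$ and $\tilde\eta_\alpha-\eta^S_{\rm LP}$ are averages of $S$ independent uniform variables. So w.h.p. they are within $\rho$ of $1/2$. Finally, $\eta^S\le F^S(\hat x)$, and Lemmas 2 and 3 give, w.h.p.,

$$\eta^S-\eta^S_{\rm LP}\ge\tfrac12-\rho-\frac{n+1}{S}\ge\tfrac12-3\rho.\qquad\square$$

### 4.2 Embedding LWE in the optimal bases

The matrix $A$ is binary, biased, and has prescribed column sums. We first deal with the column sums.

**Lemma 4.** *Let $\tilde A\in\{0,1\}^{S\times\ell}$ have independent entries, with mean $p_i$ in column $i$. An efficient randomized procedure turns $\tilde A$ into a matrix $A$ with the natural distribution, whose first $\ell$ columns differ from $\tilde A$ in at most $\ell\sqrt S$ rows in expectation.*

*Proof.* If column $i$ has too many ones, change a uniformly chosen set of them, of the required size, to zeros. Treat a surplus of zeros in the same way. By symmetry, the result is uniform among the vectors with $S_i$ ones. The expected number of changes in the column is at most the standard deviation of its sum, which is less than $\sqrt S$. Draw the other $n-\ell$ columns directly. □

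The next lemma adapts the binary expansion of LWE samples [see Boneh et al., 2013] to the distribution of $A$.

**Lemma 5.** *Let $d\to\infty$, let $n$, $S$ and $2^k$ be bounded by polynomials in $d$, and let $\ell:=kd^2\le n$. There is a matrix $G\in\mathbb Z^{n\times d}$, zero outside its first $\ell$ rows, and an efficient randomized procedure that maps independent uniform $h_1,\dots,h_S\in\mathbb Z^d_{2^k}$ to a 0/1 matrix $A$ with column sums $S_i$, such that*

*(i) the distribution of $A$ is within statistical distance $o(1)$ of the natural one;*

*(ii) the set $J:=\{s:a_sG\not\equiv h_s\bmod2^k\}$ has $|J|\le d^4\sqrt S$ w.h.p.*

*Proof.* Divide $\{1,\dots,\ell\}$ into $d$ blocks, and each block into $k$ groups of size $d$, numbered $g=0,\dots,k-1$. If $i$ belongs to group $g$ of block $j$, put $G_{ij}:=2^g$. All other entries of $G$ are zero.

Let $\tilde A$ be as in Lemma 4, padded with zero columns. The entries of $\tilde AG\bmod2^k$ are independent. Consider the Fourier coefficient of one entry at a frequency $f\not\equiv0\bmod 2^k$. There is a $g$ with $2^gf\equiv2^{k-1}\bmod2^k$. Each index $i$ in that group contributes a factor of modulus $|1-2p_i|\le1-\kappa$, so the coefficient has modulus at most $(1-\kappa)^d$. Hence each residue has probability within $(1-\kappa)^d$ of $2^{-k}$. It follows that $\tilde AG\bmod2^k$ is within statistical distance $Sd2^k(1-\kappa)^d=o(1)$ of a uniform matrix.

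Given the $h_s$, draw $\tilde A$ conditionally on $\tilde a_sG\equiv h_s$ for all $s$. This can be done by rejection, separately for each row and block. A trial succeeds with probability at least $2^{-k-1}$, so w.h.p. $d2^{k+1}$ trials suffice for every row and block. By the previous paragraph, the resulting matrix is within distance $o(1)$ of the unconditioned one.

Now apply Lemma 4. This gives (i). Only modified rows belong to $J$, and $\ell\le d^3$ for large $d$, so (ii) follows from Markov's inequality. □

In the LWE case, define $\xi^*:=Gu/2^k\bmod1\in[0,1)^\ell$. Then

$$t_s=a_s\xi^*+e_s\bmod1\qquad\text{for }s\notin J.\tag{11}$$

In the uniform case, $t$ is uniform and independent of $(A,J)$.

**Remark 1.** We describe our tests in real arithmetic and let them draw $V$ independently of their input. Each such test yields circuits with the same advantage up to $o(1)$. Indeed, the algorithm called by the test reads only polynomially many digits. These can be computed from data truncated to polynomially many more digits, unless some $U^s$ is exponentially close to a rounding boundary. That event has probability $o(1)$, since in every test $U^s$ has a polynomially bounded density. By (A2), the truncated $V$ has polynomial length w.h.p. By averaging, one value of it can be built into the circuit.

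### 4.3 Valid bounds and confidence bounds

*Proof of Theorem 1.* We may assume $\theta\le1/4$. Take $d:=\lfloor n^{\theta/4}\rfloor$ and $C=1$ in Definition 1. Given an input, construct $A$ by Lemma 5, draw $V$, and put $b_s:=t_s-\sqrt\beta$. Run the bounding algorithm on $\Omega(A,b,V)$, and accept if $B>\eta^S_{\rm LP}+\varepsilon/2$.

In the uniform case, Lemmas 1 and 5 show that the constructed sample is within distance $o(1)$ of a genuine sample. So the test accepts with probability at least $\mathbb P[B\ge\eta^S_{\rm LP}+\varepsilon]-o(1)$.

In the LWE case, $|e_s|<\sqrt\beta$ for all $s$ with probability at least $1-2Se^{-d/2}$. Then (11) gives $\psi(b_s-a_s\xi^*)=\sqrt\beta-e_s\le2\sqrt\beta$ for $s\notin J$. By Lemma 2(i) and (10),

$$B\le F^S(\hat x+\xi^*)\le\eta^S_{\rm LP}+\frac\ell S+2\sqrt\beta+\frac{|J|}S+2\bar\nu.$$

Here $|J|/S\le d^4/\sqrt S\le n^{-1/4}$ w.h.p. The variable $\bar\nu$ depends only on $(A,V)$, and $\ell\delta\le d^3n^{-\theta}\to0$. Hence $\bar\nu\to0$ in probability, by Lemmas 2(ii) and 5(i). The test thus accepts with probability $o(1)$.

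Since $n$ and $S$ are polynomially bounded in $d$, the theorem follows from (LWE). □

*Proof of Theorem 2.* Take $d:=\lfloor n^{1/4}\rfloor$, $C=1$ and $\ell:=kd$. We convert each input pair $(h,t)$ separately into a scenario.

Let $a\in\{0,1\}^n$ consist of the $\ell$ binary digits of $h$, followed by independent fair bits. Draw $\omega_i$ uniformly from $(n,2n]$ if $a_i=1$, and from $[0,n]$ otherwise. Draw $K$ uniformly from $\{0,\dots,2n-1\}$, and put $\omega_0:=K+U$, where

$$U:=t-\sqrt\beta-\sum_{i=1}^na_i(\omega_i-n)\bmod1.$$

In the uniform case, the scenarios are independent draws from $\mu_0$. In the LWE case, given the secret $u$, they are independent draws from some distribution $\mu_u$ on the cube.

Under $\mu_u$, the vector $(K,\omega_1,\dots,\omega_n)$ has the same distribution as under $\mu_0$. Moreover, $U$ is uniform given $a\ne0$, so $\mathbb E\omega_0\le n+2^{-n}$. Since $h$ is an integer linear function of its digits, there is a $\xi^*\in[0,1)^\ell$, depending only on $u$, with $t=a\xi^*+e\bmod1$.

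Let $x^0:=(n,\dots,n)$, which is optimal for $\mu_0$, and let $\nu:=\#\{1\le i\le\ell:n<\omega_i<n+2\}$. As in Lemma 2(i),

$$v(\omega,x^0+\xi^*)\le v_{\rm LP}(\omega,x^0)-a\xi^*+\psi(e-\sqrt\beta)+2\nu.$$

Take expectations, and use $\mathbb Ea=c$ and $\mathbb E\nu=\ell/n$. By Proposition 1(i),

$$\eta^*(\mu_u)\le\eta^*(\mu_0)-\tfrac12+2^{-n}+\mathbb E\psi(e-\sqrt\beta)+\frac{2\ell}n=\eta^*(\mu_0)-\tfrac12+o(1),$$

uniformly in $u$. For large $n$, the event $B\le\eta^*(\mu_0)-\frac12+\varepsilon$ therefore has probability at least $1-\gamma$ in the LWE case. By (LWE), its probability in the uniform case is at least $1-\gamma-o(1)$. □

### 4.4 The optimal value of the sampled problem

Adding an LWE vector to $b$ hardly changes $Z(A,b)$, whereas adding a uniform vector produces an independent copy. The use of such a shift is reminiscent of Goldreich and Goldwasser [2000]. To exploit it, we must show that $Z$ fluctuates enough.

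**Lemma 6.** *Let $w\ge1$ satisfy $w\rho\to0$, and let $b$ be uniform. Then $\mathbb P[Z(A,b)\in\Lambda]\to0$, uniformly over all $A\in\{0,1\}^{S\times n}$ and all intervals $\Lambda$ of length $w$.*

*Proof.* Put $m:=\lceil w/\rho\rceil$. Then $m\to\infty$, $m\rho^2\to0$ and $w=o(\sqrt m)$. In particular, $m\le S$ for large $n$.

Let $I$ be a uniformly chosen set of $m$ scenarios. Let $Z'$ be the minimum of $\sum_{s\notin I}\psi(b_s-a_s\xi)$, and let $\xi'$ be a minimizer that depends only on $I$ and $(b_s)_{s\notin I}$. Given these data,

$$Y:=\sum_{s\in I}\psi(b_s-a_s\xi')$$

is a sum of $m$ independent uniform variables. Clearly, $R:=Z'+Y-Z\ge0$.

Inserting a minimizer for $Z$ into the shorter sum gives $\mathbb EZ'\le(1-m/S)\mathbb EZ$. This is the monotonicity argument of Mak et al. [1999]. By Lemma 3,

$$\mathbb ER\le\frac m2-\frac mS\,\mathbb EZ\le2m\rho.$$

Put $h:=\sqrt m\,(m\rho^2)^{1/4}$. Markov's inequality gives $\mathbb P[R>h]\le2(m\rho^2)^{1/4}\to0$. If $R\le h$ and $Z\in\Lambda$, then $Y$ lies in an interval of length $w+h=o(\sqrt m)$ that is determined by $Z'$. By the central limit theorem, this has probability $o(1)$, uniformly in the position of the interval. □

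*Proof of Theorem 3.* It suffices to prove the first claim. Indeed, once an algorithm has returned $x$, the unread digits of the $U^s$ are still uniform. So w.h.p. polynomially many further digits determine all values $v(\omega^s,x)$, and hence $F^S(x)$ up to an exponentially small error.

Suppose that an algorithm returns $\hat\eta$ with $|\hat\eta-\eta^S|\le\tau$ with probability at least $\varepsilon>0$, for infinitely many $n$. We restrict attention to those $n$. Write $\hat Z(b):=S(\hat\eta-\eta^S_{\rm LP})$ for the result of a run on $\Omega(A,b,V)$. By Lemma 2(iii), for a genuine sample,

$$\mathbb P\big[|\hat Z(b)-Z(A,b)|\le S\tau+n\big]\ge\varepsilon-o(1).\tag{12}$$

Take $d:=\lfloor n^{1/12}\rfloor$, and take the constant $C$ so large that $\beta\le(nS)^{-2}$. Put

$$w_0:=S\tau+n+2+S^{5/16},\qquad w:=\sqrt{w_0/\rho}.$$

Since $n\le S^{1/4}$, we have $\rho\le S^{-3/8}\sqrt{2\ln S}$. Together with the assumption on $\tau$, this gives $w_0\rho\to0$. Hence $w_0/w\to0$ and $w\rho\to0$.

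*The test.* Construct $A$ and $J$ by Lemma 5. Draw $V$ and a uniform $b$, and partition $\mathbb R$ into cells of length $w$ with a uniformly random offset. Let $t'$ equal $t$ outside $J$, with fresh uniform entries on $J$. Compute $\hat Z(b)$ and $\hat Z(b+t')$ in independent runs, and accept if they lie in the same cell.

*Its advantage.* Let $\mathcal E$ consist of $A$, $J$, $V$ and the offset. Given $\mathcal E$, define a random shift $\zeta$ as follows. For $s\notin J$, put $\zeta_s:=a_sGu'/2^k+e'_s$, with a fresh uniform secret $u'$ and fresh errors $e'_s\sim\mathcal N(0,\beta^2/2)$. For $s\in J$, let the $\zeta_s$ be independent and uniform. Define

$$\varphi_j:=\mathbb P[\hat Z(b+\zeta)\in\text{cell }j\mid\mathcal E,b],\qquad\bar\varphi_j:=\mathbb E[\varphi_j\mid\mathcal E].$$

In the LWE case, (11) shows that $t'$ is distributed, given $\mathcal E$, as the difference $\zeta''-\zeta'$ of two independent copies of $\zeta$. So $(b,b+t')$ is distributed as $(b+\zeta',b+\zeta'')$, and the test accepts with probability $\mathbb E\sum_j\varphi_j^2$. In the uniform case, $b$ and $b+t'$ are independent and uniform given $\mathcal E$, and the test accepts with probability $\mathbb E\sum_j\bar\varphi_j^2$.

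Let $j^*$ be the cell containing $Z(A,b)$. The advantage is then

$$\mathbb E\sum_j(\varphi_j-\bar\varphi_j)^2\ \ge\ \big(\mathbb E\varphi_{j^*}-\mathbb E\bar\varphi_{j^*}\big)^2.\tag{13}$$

Since $\sum_j\bar\varphi_j=1$, Lemma 6 gives $\mathbb E\bar\varphi_{j^*}\le\mathbb E\sup_j\mathbb P[j^*=j\mid\mathcal E]\to0$. It remains to bound $\mathbb E\varphi_{j^*}$ from below.

*Stability of $Z$.* Put $b':=b+\zeta-AGu'/2^k$. Translating $\xi$ shows that $Z(A,b+\zeta)=Z(A,b')$. Outside $J$ we have $b'_s=b_s+e'_s$. On $J$, the entries of $b'$ are uniform and independent of $b$. Let $b''$ equal $b$ outside $J$ and $b'$ on $J$.

W.h.p. all $|e'_s|\le1/(nS)$. W.h.p. $A$ also has no zero row, because under the natural distribution a row vanishes with probability at most $(1-\kappa/2)^n$. On these events, take a minimizer for one of $b'$ and $b''$, increase each coordinate by $1/(nS)$, and use it for the other. Each argument of $\psi$ decreases by an amount in $[0,(n+1)/(nS)]$. By (7),

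$$|Z(A,b')-Z(A,b'')|\le2.$$

Changing one entry of $b$ changes $Z$ by at most $1$. The Efron–Stein inequality, applied to the entries in $J$, gives

$$\mathbb E\big[(Z(A,b'')-Z(A,b))^2\mid\mathcal E\big]\le|J|.$$

Since $|J|\le d^4\sqrt S$ w.h.p., Chebyshev's inequality shows that $|Z(A,b'')-Z(A,b)|\le d^3S^{1/4}\le S^{5/16}$ w.h.p.

The sample $\Omega(A,b+\zeta,V)$ is within distance $o(1)$ of a genuine one, so (12) applies to it. Combining the three estimates, we get $|\hat Z(b+\zeta)-Z(A,b)|\le w_0$ with probability at least $\varepsilon-o(1)$. The random offset separates two such numbers with probability at most $w_0/w\to0$. Hence $\mathbb E\varphi_{j^*}\ge\varepsilon-o(1)$.

By (13), the advantage is at least $\varepsilon^2-o(1)$, which contradicts (LWE). □

### 4.5 The size of decomposition trees

The idea is to find one point that is a convex combination of points of a single $D_j$ in many different ways. Each scenario can then use the representation that suits it best.

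*Proof of Theorem 4.* Fix a prime $r>\max\{2,3/\varepsilon\}$, and let $\Gamma:=\{0,1/r,\dots,(r-1)/r\}^\ell$. Call a tuple $\pi^1,\dots,\pi^{r^2}\in\Gamma$ *separated* if any two members differ in more than $\sqrt\ell$ coordinates.

*Step 1.* We claim that w.h.p. every separated tuple satisfies

$$\frac1S\sum_{s=1}^S\min_l\psi(b_s-a_s\pi^l)\le\frac3r+o(1).\tag{14}$$

Generate $A$ from $\tilde A$ as in Lemma 4, independently of $b$. Since $\ell\sqrt S=o(S)$, it suffices to prove (14) for $\tilde A$, whose rows are independent.

Fix a separated tuple and a row $s$. Let $I_l$ be the indicator of the event $\psi(b_s-\tilde a_s\pi^l)<1/r$. Then $\mathbb EI_l=1/r$, and for $l\ne l'$,

$$\mathbb E[I_lI_{l'}]=\frac1r\,\mathbb P\big[\tilde a_s(\pi^l-\pi^{l'})\in\mathbb Z\big]=\frac1{r^2}+o(1),$$

uniformly over tuples. For the last equality, note that $r$ is prime. So every non-trivial Fourier coefficient of $r\tilde a_s(\pi^l-\pi^{l'})\bmod r$ has more than $\sqrt\ell$ factors whose modulus is bounded by a constant less than one, depending only on $r$ and $\kappa$.

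Thus $\sum_lI_l$ has mean $r$ and variance at most $r+o(1)$. By Chebyshev's inequality, it vanishes with probability at most $1/r+o(1)$. The minimum in (14) therefore has mean at most $2/r+o(1)$. By Hoeffding's inequality, its average over $s$ exceeds $3/r$ with probability at most $\exp(-S/(2r^2))$ for large $n$. There are at most $r^{\ell r^2}$ tuples and $\ell=o(S)$, so the claim follows.

*Step 2.* Let $D_1,\dots,D_N$ be any cover with $N\le2^{\ell/4}$. For each $\pi\in\Gamma$, there are an index $j(\pi)$ and a set $E_\pi\subset\{0,1\}^\ell$ such that $|E_\pi|\ge2^\ell/N$ and $\hat x+\pi+E_\pi\subset D_{j(\pi)}$. Consider the points

$$\xi=\pi+\frac1ry+\frac{r-1}ry',\qquad y,y'\in E_\pi.$$

For fixed $\pi$, distinct pairs $(y,y')$ give distinct points, because $r\ge3$. All these points lie in the grid $\{0,1/r,\dots,(2r-1)/r\}^\ell$.

We obtain at least $r^\ell4^\ell/N^2$ pairs $(\pi,\xi)$, while $(j(\pi),\xi)$ takes at most $N(2r)^\ell$ values. So some value $(j,\xi)$ arises from a set $\Pi\subset\Gamma$ with $|\Pi|\ge2^\ell/N^3\ge2^{\ell/4}$. A Hamming ball of radius $\sqrt\ell$ in $\Gamma$ has at most $(r\ell)^{\sqrt\ell}=2^{o(\ell)}$ points. For large $n$, greedy selection therefore finds a separated tuple in $\Pi$.

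*Step 3.* For every $\pi\in\Pi$, the point $\hat x+\xi$ is a convex combination of two points $\hat x+\pi+y$ and $\hat x+\pi+y'$ of $D_j$. Apply Lemma 2(i) to both. Since $a_sy$ and $a_sy'$ are integers,

$$v^s_{D_j}(\hat x+\xi)\le L_s-a_s\xi+\min_{\pi\in\Pi}\psi(b_s-a_s\pi)+2\nu_s.$$

By (10) and (14), the decomposition bound is at most $\eta^S_{\rm LP}+2\ell/S+3/r+2\bar\nu+o(1)$. This expression does not depend on the cover, and $\bar\nu\to0$ in probability by Lemma 2(ii). □

### 4.6 Simple integer recourse

The sample pushes each $w_i$ towards a random coset of $\mathbb Z$ that the reduction cannot control. The following rectangles turn these cosets into a binary restriction on a continuous variable.

**Lemma 7.** *For $t\in[0,1]$, let*

$$P_t:=\{(w,w'):\ |w+w'|\le1-t/2,\ \ |w-w'|\le(1+t)/2\}.$$

*Then $P_t\subset[-3/4,3/4]^2$, and $P_0$ and $P_1$ each meet every translate of $\mathbb Z^2$. If $1/3\le t\le2/3$, then $|w|+|w'|\le5/6$ on $P_t$.*

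*Proof.* Adding the two constraints gives the first claim. Given any point, add an integer to $w$ to obtain $|w-w'|\le1/2$. Then add an integer multiple of $(1,1)$ to obtain $|w+w'|\le1$. The result lies in $P_0$, and $P_1$ is the image of $P_0$ under $w'\mapsto-w'$. The last claim follows from $|w|+|w'|=\max\{|w+w'|,|w-w'|\}$. □

*Proof of Theorem 5.* Take a 3-CNF formula with $N$ variables, where we may assume that $N$ is large. Introduce $t\in[0,1]^N$, and give the literals of variable $j$ the values $t_j$ and $1-t_j$. Require the three values in each clause to sum to at least one. For each $j$, add $N$ pairs of variables $(w,w')\in P_{t_j}$. These linear constraints define a polytope $X$ with $m=2N^2$ variables $w_i$. It contains the point with $t_j=1/2$ for all $j$ and $w=0$.

Up to a constant, the SAA objective is $\sum_ig_i(w_i)$, where

$$g_i(w):=\frac1S\sum_{s=1}^S\psi(\omega_i^s-w).$$

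On $\mathbb T$, the function $g_i$ is right-continuous, has slope one between sample points, and drops at each sample point. Moreover, $g_i(\omega^s_i)-g_i(\omega_i^{s'})\equiv\omega^s_i-\omega^{s'}_i$ modulo $1/S$, and for $s\ne s'$ the right-hand side is uniform modulo $1/S$. Hence $g_i$ almost surely has a unique minimizer $w_i^*\in\mathbb T$. These minimizers are independent, and they are uniform by rotation invariance.

Put $\tau:=(m^2S^3)^{-1}$. With probability at least $1-mS^3\tau=1-1/m$, the values of each $g_i$ at its sample points differ pairwise by more than $\tau$. In that case,

$$g_i(w)\le\min g_i+\tau\ \implies\ w\in w_i^*+[0,\tau]\pmod1.\tag{15}$$

With probability at least $1-N(0.99)^N$, each $j$ has a pair of variables whose two minimizers are both within $1/20$ of $1/2$. Assume that both events occur and that the formula is satisfiable.

Take $t$ to be a satisfying assignment. By Lemma 7, all $g_i$ can then be minimized simultaneously within $X$. Every $\tau$-optimal solution $(t,w)$ therefore satisfies the premise of (15) for all $i$. In such a solution, each $j$ has a pair with

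$$|w|+|w'|\ge2\,(9/20-\tau)>5/6.$$

By Lemma 7, $t_j\notin[1/3,2/3]$. Each clause has a literal with value at least $1/3$, and this value must then exceed $2/3$. So rounding $t$ gives a satisfying assignment.

We thus find a satisfying assignment with probability at least $\varepsilon-o(1)$ whenever one exists. Since assignments can be checked, $\mathrm{NP}=\mathrm{RP}$. □

## 5 Conclusion

We have exhibited a convex MIR model with one integer variable whose sample average approximation is hard on typical samples. If LWE is hard and the total variations are polynomially small, then no exact method improves on the LP bound by a constant in polynomial time, while one loose cut estimates the optimal value up to $o(1)$. For this model, the advantage of convex approximations that Van der Laan and Romeijnders [2018] observed experimentally cannot be removed by better solvers. An exact method must exclude samples that conceal an unusually good solution, and such samples are computationally indistinguishable from typical ones. A convex approximation uses knowledge of the distribution to ignore them.

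Our theorems concern the models (3) and (6), and not the particular instances of those experiments. It would be useful to determine which recourse matrices do admit efficient valid bounds on typical samples. A second open question is whether Theorem 3 holds under the weaker condition on $\delta$ in Theorem 1.

## References

A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In *ITCS*, 2020.

B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *SODA*, 2011.

D. Boneh, K. Lewi, H. Montgomery, and A. Raghunathan. Key homomorphic PRFs and their applications. In *CRYPTO*, 2013.

C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Operations Research Letters*, 24:37–45, 1999.

V. Chvátal. Hard knapsack problems. *Operations Research*, 28:1402–1411, 1980.

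A. Del Pia. 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911, 2026.

S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.

M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106:423–432, 2006.

D. Gade, S. Küçükyavuz, and S. Sen. Decomposition algorithms with parametric Gomory cuts for two-stage stochastic integer programs. *Mathematical Programming*, 144:39–64, 2014.

O. Goldreich and S. Goldwasser. On the limits of nonapproximability of lattice problems. *Journal of Computer and System Sciences*, 60:540–563, 2000.

G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

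W. K. Klein Haneveld, L. Stougie, and M. H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Mathematical Programming*, 108:435–473, 2006.

A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12:479–502, 2002.

A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

N. van der Laan and W. Romeijnders. Generalized alpha-approximations for two-stage mixed-integer recourse models. SOM Research Report 2018015-OPERA, University of Groningen, 2018.

N. van der Laan and W. Romeijnders. A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. *Operations Research*, 72:2190–2214, 2024.

W. K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

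C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. In *STOC*, 2017.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), Article 34, 2009.

W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization*, 26:426–447, 2016.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*, 2021.

N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. In *STOC*, 2025.

M. H. van der Vlerk. *Stochastic Programming with Integer Recourse*. PhD thesis, University of Groningen, 1995.

M. H. van der Vlerk. Convex approximations for complete integer recourse models. *Mathematical Programming*, 99:297–310, 2004.
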